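# A Direct Proof of the Joint Distribution Formula for Recursive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Suppose that lobbying influences which agricultural policy is adopted, and that each policy is itself a causal model of farming and subsidy. How probable is a subsidy, given lobbying? The question spans two levels of description, and neither level can answer it alone.

The example comes from [Gabbay & Williamson, 2005], which introduces *recursive Bayesian networks* to handle such cases. The main theorem of that paper, its Proposition 5, says that under a causal and a recursive Markov condition a finite network determines the probability of every consistent acyclic assignment, by a product formula. The proof there first establishes the Markov condition for an auxiliary ordinary network, using the contraction rule and a result of Pearl. It then invokes the factorisation theorem for ordinary networks.

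This detour can be avoided. After recalling the definitions (Section 1), we prove the theorem in one paragraph from the definition of conditional independence (Section 2). The proof adds no hypothesis and cites no result. It uses just two numerical consequences of the Markov conditions for each variable.

The next two sections are not needed for the proof, but they settle what the theorem does and does not say. Section 3 shows that the same calculation gives one direction of Gabbay and Williamson's Proposition 4. The other direction is false as stated, and we prove a corrected form. Section 4 shows that the products are the values of some probability function when the values of each network variable share one set of nodes, and that without this assumption they may have to be renormalised. Section 5 compares the argument with earlier work.

## 1 Recursive Bayesian Networks

Let $V=\{V_1,\dots,V_n\}$ be a set of variables, each with finitely many values. In a *recursive Bayesian network* on $V$, some of these are *network variables*, whose values are Bayesian networks with nodes in $V$. No variable is nested inside itself. The top-level network $b$ is the sole value of a variable $B\in V$.

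An assignment $v$ to $V$ gives $V_i$ a value $v_i$, and we write $v_U$ for its restriction to $U\subseteq V$. In particular $v$ *selects* one network for each network variable. The following notions are all relative to $v$.

- The *direct superiors* $DSup_i$ of $V_i$ are the variables whose selected networks contain $V_i$. The *inferiors* of $V_i$ are the nodes of its own selected network, if it has one, together with their inferiors.
- The *parents* $Par_i$ of $V_i$ are the variables with an arrow to $V_i$ in some selected network. Its *descendants* are the variables reached from it along arrows of selected networks.
- The *peers* of $V_i$ are the other nodes of the selected networks containing $V_i$.
- $PND_i$ consists of the peers of $V_i$ that are not its descendants. $NIP_i$ consists of the variables other than $V_i$ that are neither its inferiors nor its peers.

The graph $G^{\downarrow}$ of the *flattening* of $v$ has an arrow to $V_i$ from each member of $Par_i\cup DSup_i$. The assignment is *acyclic* if this graph is. It is *consistent* if its selected networks are pairwise compatible, in a sense that matters only for our examples.[^1]

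Call $c_i(v)=v_{Par_i\cup DSup_i}$ the *context* of $V_i$. The specification of the flattening supplies a distribution $\theta_i(\cdot\mid c_i(v))$ on the values of $V_i$, and we abbreviate
$$\theta_i(v)=\theta_i(v_i\mid c_i(v)).$$
If $V_i$ occurs in just one selected network, this number is read from its table there. For repeated variables Gabbay and Williamson obtain it by maximising entropy subject to the tables. Our proofs work however it is obtained. A probability function $p$ *agrees with the specification at $v$* if, for each $i$, $p(v_i\mid c_i(v))=\theta_i(v)$ whenever $p(c_i(v))>0$.

As usual, $V_i\perp\!\!\!\perp Y\mid T$ means that $p(w_i\mid w_{Y\cup T})=p(w_i\mid w_T)$ for every assignment $w$ with $p(w_{Y\cup T})>0$. Averaging over unwanted variables gives the same equation for any subset of $Y$. The two Markov conditions for $v$ require the following for each $i$.

**Causal Markov Condition (CMC)** $V_i\perp\!\!\!\perp PND_i\mid Par_i\cup X$, for $X=DSup_i$ and whenever $DSup_i\subseteq X\subseteq NIP_i$.[^2]

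**Recursive Markov Condition (RMC)** $V_i\perp\!\!\!\perp NIP_i\mid DSup_i\cup X$, whenever $Par_i\subseteq X\subseteq PND_i$.

## 2 Joint Distributions

Here is the theorem of Gabbay and Williamson, with its standing assumptions written out.

PROPOSITION 1. *Let $v$ be a consistent acyclic assignment. If a probability function $p$ satisfies CMC and RMC for $v$ and agrees with the specification at $v$, then*
$$p(v)=\prod_{i=1}^n\theta_i(v).\tag{1}$$
*Thus, under these conditions, the network determines the joint distribution uniquely over its consistent acyclic assignments.*

**Proof.** Number the variables so that every arrow of $G^{\downarrow}$ points to a higher index. Fix $i$, put $U=\{V_1,\dots,V_{i-1}\}$, and let $X$ be the set of peers of $V_i$ in $U$. The set $U$ contains all the parents and direct superiors of $V_i$, and none of its descendants or inferiors. Hence $Par_i\subseteq X\subseteq PND_i$ and $U\setminus X\subseteq NIP_i$. If $p(v_U)>0$, then RMC followed by CMC gives
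$$p(v_i\mid v_U)=p(v_i\mid v_{X\cup DSup_i})=p(v_i\mid v_{Par_i\cup DSup_i}).\tag{2}$$
The last term is $\theta_i(v)$, so
$$p(v_1,\dots,v_i)=\theta_i(v)\,p(v_1,\dots,v_{i-1}).$$
This also holds if $p(v_U)=0$, when both sides vanish. Applying it for $i=1,\dots,n$ gives (1). ■

Note that variables may be repeated, the network may have any finite depth, probabilities may be zero, and different assignments may need different orderings. Note also that the Markov conditions enter only through the two equations (2), and only at the values given by $v$.

## 3 Independence in the Flattening

The *Markov condition for $G^{\downarrow}$* says that each $V_i$ is independent of its non-descendants in $G^{\downarrow}$, given $Par_i\cup DSup_i$. Proposition 4 of [Gabbay & Williamson, 2005] asserts that this is equivalent to CMC and RMC together.

The argument there for recovering CMC and RMC supposes that $PND_i$ and $NIP_i$ contain no descendant of $V_i$ in $G^{\downarrow}$. This can fail, because an inferior of an effect of $V_i$ may lie in $NIP_i$. So let $PND_i^*$ and $NIP_i^*$ be the two sets with all such descendants removed, and let CMC\* and RMC\* be the resulting conditions. Wherever the supposition is correct, these are the original conditions.

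PROPOSITION 2. *For a consistent acyclic assignment, CMC and RMC together imply the Markov condition for $G^{\downarrow}$. That condition is equivalent to CMC\* and RMC\* together.*

**Proof.** Let $U$ be the set of non-descendants of $V_i$ in $G^{\downarrow}$, excluding $V_i$, and let $X$ be the set of peers of $V_i$ in $U$. Then $Par_i\subseteq X=PND_i^*$, $DSup_i\subseteq U$ and $U\setminus X=NIP_i^*$. So either pair of conditions gives (2) for this $U$, with arbitrary values in place of those of $v$. This is the Markov condition at $V_i$.

Conversely, suppose that the distribution of $V_i$ given $U$ depends only on $Par_i\cup DSup_i$. By averaging, $V_i$ has that same distribution given any set $T$ with $Par_i\cup DSup_i\subseteq T\subseteq U$. Every instance of CMC\* or RMC\* equates the distributions given two such sets. ■

The stars cannot be dropped, as Gabbay and Williamson's own example shows.

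EXAMPLE 3 (Farming). The top-level network is $L\to A$, from lobbying to policy, with
$$p_b(l)=0.7,\qquad p_b(a\mid l)=0.95,\qquad p_b(a\mid\neg l)=0.4.$$
The value $a$ is the network $F\to S$, from farming to subsidy, with $p_a(f)=0.1$, $p_a(s\mid f)=0.9$ and $p_a(s\mid\neg f)=0.2$. The value $\neg a$ has the same nodes and no arrow, with $p_{\neg a}(f)=0.1$ and $p_{\neg a}(s)=0.2$. Every assignment is consistent and acyclic.

Formula (1) defines the distribution $q$ obtained by drawing $L$, then $A$, and then $F$ and $S$ from the selected network. The draw of $F$ uses only $A$, and that of $S$ uses only $A$ and $F$. So $q$ satisfies the Markov condition for the flattening of any assignment that selects $a$.

However, $S$ is neither a peer nor an inferior of $L$, so RMC requires $S$ and $L$ to be independent. Since $q(s\mid a)=0.27$ and $q(s\mid\neg a)=0.2$, we have instead
$$q(s\mid l)=0.2665,\qquad q(s\mid\neg l)=0.228.$$
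Thus the Markov condition for the flattening does not imply RMC.

By Proposition 1, $q$ is the only candidate for a probability function satisfying CMC, RMC and the specification at every assignment, so here there is no such function. Yet the proof in Section 2 still applies. In the order $B,L,A,F,S$, the way $q$ is drawn shows that it satisfies (2) and agrees with the specification at every assignment. The proof shows that no other probability function does.

## 4 Normalisation

Let $Z$ be the sum of the products in (1) over all consistent acyclic assignments. If $Z>0$, dividing by $Z$ gives a distribution on these assignments alone, as in footnote 12 of [Gabbay & Williamson, 2005]. One may also ask whether the undivided products are the values of some probability function, leaving the Markov conditions aside. This needs an argument, because the flattening varies with the assignment.

PROPOSITION 4. *Suppose that, for each network variable, all its values have the same set of nodes. Then some probability function on the assignments to $V$ satisfies (1) at every consistent acyclic assignment.*

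**Proof.** The hypothesis makes $DSup_i$ the same for all assignments, and the values of $DSup_i$ determine $Par_i$. Hence
$$\text{if } w \text{ extends } c_i(v), \text{ then } c_i(w)=c_i(v).\tag{3}$$
For each $i$, and each context $c$ of $V_i$ arising from a consistent acyclic assignment, draw $\xi_{i,c}$ independently from $\theta_i(\cdot\mid c)$. For consistent acyclic $v$, let $E_v$ be the event that $\xi_{i,c_i(v)}=v_i$ for all $i$. Its probability is $\prod_i\theta_i(v)$.

These events are disjoint. For if $w\ne v$, order the variables along the flattening of $v$ and take the first $V_i$ with $w_i\neq v_i$. By (3), $E_v$ and $E_w$ demand different results from the same draw. So $Z\le1$. If some assignment is inconsistent or cyclic, give it the remaining mass $1-Z$ and we are done.

Otherwise we show that the events are exhaustive, so that $Z=1$. Fix the draws. Choose $w$ and $T\subseteq V$, with $T$ as large as possible, such that $T$ is closed under parents in the flattening of $w$ and $w_j=\xi_{j,c_j(w)}$ for all $V_j\in T$. (The empty set qualifies.) If $T\ne V$, acyclicity gives some $V_i\notin T$ whose parents in the flattening all lie in $T$. Reset $w_i$ to $\xi_{i,c_i(w)}$. By (3), no member of $T\cup\{V_i\}$ changes its context, which contradicts maximality. So $T=V$, and $E_w$ occurs. ■

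Without the hypothesis the conclusion can fail.

EXAMPLE 5 (Excess mass). The top-level network has three fair coins $C,D,E$ as roots, two isolated single-valued network variables $Q,R$, and two network variables $M,N$. The parents of $M$ are $D$ and $E$, and $M$ takes value $m$ exactly when they differ. The parents of $N$ are $C$ and $E$, and $N$ takes value $n$ exactly when they agree.

Write $[D\to H]$ for the network in which $D$ is a fair coin and $H$ copies it. The values of $Q$ and $R$ are $[D\to H]$ and $[C\to J]$ respectively. Let $m=[H\to C]$ and $n=[J\to D]$, and let $\neg m$ and $\neg n$ each consist of a single fair coin $K$.

Any two selected networks share at most one node, which is fair in both and a root in at least one. So every assignment is consistent. Those selecting $m$ and $n$ have the cycle $M\to C\to N\to D\to M$. The rest are acyclic, as shown by the orders
$$B,Q,R,E,D,M,H,C,J,N,K\quad\text{when } \neg n \text{ is selected},$$
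$$B,Q,R,E,C,N,J,D,H,M,K\quad\text{when } \neg m \text{ is selected}.$$

Under an acyclic assignment, each variable has parents in at most one selected network. Its table there is deterministic, and so dictates its distribution in the flattening. The remaining two-valued variables are fair coins, which maximises entropy. These choices respect all the selected tables. In particular, $H$ is still fair given $m$, and $J$ given $n$, because of the coin $E$.

We can now add up the products.

- Under $m\wedge\neg n$, $C$ copies $D$, and we need only $D\ne E$. The total is $1/2$.
- Under $\neg m\wedge n$, $D$ copies $C$, and we need only $C=E$. The total is $1/2$.
- Under $\neg m\wedge\neg n$, the coins $C,D,E$ are independent, and we need $D=E\neq C$. The total is $1/4$.

Hence $Z=5/4$, and no probability function satisfies (1) at all consistent acyclic assignments.

## 5 Related Work

The framework, the product formula and the use of an ordering along the flattening are due to [Gabbay & Williamson, 2005]. Their proof merges CMC and RMC by contraction, obtaining a statement about the predecessors of each variable. It extends this to all non-descendants by Corollary 3 of [Pearl, 1988], which belongs to the theory of d-separation. It then applies the factorisation theorem, whose proof returns to predecessors. Section 2 works with predecessors throughout, so that Pearl's result and the Markov condition for the flattening both drop out.

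Later treatments use a merged *recursive causal Markov condition*: see [Casini et al., 2011] and [Yu & Smith, 2021, Assumption 4.1]. Yu and Smith derive it for their model by contraction in their Theorem 4.4. The shortest earlier route known to us is to derive this merged condition, deduce the Markov condition for the flattening, and apply the textbook chain-rule proof of factorisation, given for instance in [Hitchcock, 2012].

Our proof borrows from that route. Its last step is the chain rule, and the two cancellations in (2) are the arithmetic that underlies contraction. The saving here is more modest than the saving over the original proof: by cancelling inside the chain rule we avoid both intermediate Markov conditions. This has a concrete benefit. In Example 3 the merged condition fails for $q$, and so does the Markov condition for the flattening that selects $\neg a$, while the equations (2) hold.

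Requiring independence only at particular values is the idea of *context-specific independence* [Boutilier et al., 1996], [Poole & Zhang, 2003]. Existence and uniqueness for networks whose arrows depend on the outcome are studied in [Milch et al., 2005], and Proposition 4 is a finite result in the same spirit. The device of one independent draw for each context is the familiar representation of a network by functions of independent noise, as in [Pearl, 2000].

## 6 Conclusion

Under the two Markov conditions, the product formula has a short explanation. List the variables in the order of the flattening. For each variable, the recursive condition discards the predecessors that are neither peers nor direct superiors. The causal condition then discards whatever else is neither a parent nor a direct superior. Multiplying the resulting probabilities gives the formula, and with it uniqueness over the consistent acyclic assignments of any finite recursive network.

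[^1]: Two networks are consistent if (i) both graphs are restrictions of one acyclic graph on the union of their nodes, where restriction replaces chains through omitted nodes by arrows, (ii) some network on such a graph satisfies both sets of tables, and (iii) in each graph, any closest common cause of two shared nodes is shared. Disjoint networks are consistent. So are networks sharing a single node that has the same distribution in both and is a root in one: take the union of the graphs and discard the root's table.

[^2]: The instance $X=DSup_i$ needs separate mention only when a direct superior is also a peer. The original proof likewise uses this instance without restriction, and it is the only instance needed for Proposition 1.
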